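# SHARP COLLINEARITY THRESHOLDS FOR A RANK ESTIMATE OF REGRESSION COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** Jurečková [5] estimates $K$ regression coefficients by minimizing $\sum_j|S_{Nj}|$, where the $S_{Nj}$ are linear rank statistics of the residuals. Her Assumption 3d requires the matrices $\Sigma_N$ of the normalized design to have a positive definite limit, and her Remark 1 notes that this excludes models in which least squares works. We determine how far the assumption can be weakened in two settings. Throughout, $K$ is fixed and $\lambda_N$ is the least eigenvalue of $\Sigma_N$.

Section 3 treats fixed designs whose leverages tend to zero. Let $\mu_N$ be the largest squared entry of the normalized design and $d_N$ the largest gap between consecutive scores. The asymptotic representation of [5] persists if $d_N^2\mu_N/\lambda_N\to0$. Three-sample designs with even $N$ show that this condition is best possible for Wilcoxon and median scores, when scores are not averaged at ties. For median scores it follows that no rate of convergence $\lambda_N\to0$ is slow enough. The estimate can even tend to infinity while the least squares estimate is consistent.

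Section 4 contains the main result. It concerns normal regressors with an arbitrary nonsingular covariance matrix $\Sigma_N$ and errors of finite variance. For locally absolutely continuous score-generating functions, the representation holds **if and only if**
$$N^3\lambda_N\big/(\det\Sigma_N)^{1/K}\to\infty .$$
For approximate scores generated by a step function, $N^3$ is replaced by $N$. If the ratio tends to zero, the standardized error of every minimizer tends to infinity.

Jaeckel [4] introduced an estimate which minimizes a convex dispersion, and proved it equivalent to Jurečková's under her conditions. Heiler and Willers [3] removed the concordance conditions 3a–3c of [5]. The equivalence of the two estimates is now commonly quoted, for instance in [6]. The general theory of Pakes and Pollard [8] for minimizers of the norm of a discontinuous estimating function assumes a limiting derivative of full rank. We know of no earlier result showing where the equivalence ends. Jaeckel's estimate is asymptotically normal in all our examples.

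The failure comes from the discreteness of the set of values of the rank statistic, which asymptotic linearity does not detect. The underlying arrangement of hyperplanes was used for computation in [1]. Our count of its vertices follows the integration method of Rényi and Sulanke [9]. The use of second moments for a randomly placed convex body goes back to Kendall [7].

**2. Notation and assumptions.** Vectors are columns, $|\cdot|$ is the Euclidean norm, and $|\cdot|_1$ is the sum of the absolute values of the coordinates. The letter $c$ denotes positive constants independent of $N$. Assumptions 1 and 2 hold throughout.

ASSUMPTION 1. $Y_i=\alpha+x_i'\Delta^0+e_i$, $i=1,\dots,N$. The $e_i$ are independent, with distribution function $F$ and an absolutely continuous density $f$ of finite Fisher information $\mathcal I(f)$. In particular, $f$ is bounded. As in [5], $N^{1/2}x_i$ is the original regressor vector and $\beta=N^{-1/2}\Delta$ is the original parameter.

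ASSUMPTION 2. The function $\varphi$ is non-constant, non-decreasing and square-integrable on $(0,1)$. The scores $a_N(k)$ are either exact (the expectation of $\varphi$ at the $k$th uniform order statistic) or approximate ($\varphi(k/(N+1))$). With $\varphi(u,f)=-(f'/f)(F^{-1}(u))$,
$$\gamma=\int_0^1\varphi(u)\varphi(u,f)\,du>0 .$$

We center the scores so that they sum to zero, and put $A^2=\int(\varphi-\bar\varphi)^2$, where $\bar\varphi=\int\varphi$. The design satisfies one of the next two assumptions.

ASSUMPTION 3 (fixed design). $\sum x_i=0$, the matrix $\Sigma_N=\sum x_ix_i'$ is positive definite with unit diagonal, and $\max_ix_i'\Sigma_N^{-1}x_i\to0$.

ASSUMPTION 4 (normal design). The vectors $N^{1/2}x_i$ are independent normal $(0,\Sigma_N)$, with $\Sigma_N$ positive definite. They are independent of the errors, and the errors have finite variance.

Let $X$ have rows $x_i'$. Choose a nonrandom $K\times K$ matrix $B$ with $B'B=\Sigma_N$, and put
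$$Z=XB^{-1},\qquad t=B(\Delta-\Delta^0).$$
Thus $t$ is the standardized error of $\Delta$. If $z_i'$ are the rows of $Z$, the residuals are $e_i(t)=e_i-z_i't$, up to a common constant.

Let $U(t)$ be the set of score vectors $u=(a_N(R_1),\dots,a_N(R_N))'$ obtained by ranking the residuals, with ties broken in all possible ways. At a point $t$ without ties there is one such $u$, and we put
$$T(t)=Z'u,\qquad S_N=X'u=B'T(t).$$
Let $\mathcal V$ be the finite set of values of $T$. Jurečková's estimate is the set $D_N$ of points $t$ without ties at which $|B'T(t)|_1$ is least.

Jaeckel's dispersion is $J(t)=\max_u u'(e-Zt)$, the maximum being over all arrangements $u$ of the scores. It is convex, polyhedral and nonnegative, and the maximum is attained exactly on $U(t)$. We call
$$\Pi(t)=\operatorname{conv}\{Z'u:u\in U(t)\}=-\partial J(t)$$
the *tile* at $t$. Every point $y$ of the convex hull of all the vectors $Z'u$ lies in a tile. Indeed, $J(t)+y't$ is then polyhedral and bounded below, so it attains its minimum. Jaeckel's estimates are the points $t$ with $0\in\Pi(t)$.

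A *block* is a maximal set of at least two observations with equal residuals. Let $\chi(t)$ be $N$ minus the number of distinct residuals.

LEMMA 2.1. *The following hold almost surely.*

(a) *$\chi(t)\le j$ at all points of a given affine subspace of dimension $j$.*

(b) *For every $t$, each $u\in U(t)$ is the score vector at points without ties arbitrarily near $t$.*

(c) *Any two members of $U(t)$ are joined within $U(t)$ by at most $K^2$ exchanges of neighboring ranks.*

PROOF. Condition on $Z$, and take a set of pairs $(i,l)$ forming a forest. The differences $e_i-e_l$ have a joint density. Suppose that the projections of the vectors $z_i-z_l$ on the direction of the subspace are linearly dependent. Then the pairs can be tied simultaneously on that subspace only if these differences lie in a proper affine subspace, which has probability zero. This proves (a).

It also shows that the residual differences along a spanning forest of the blocks can be given arbitrary small values by moving $t$, which proves (b). Finally, the blocks contain at most $K(K+1)/2$ pairs, which proves (c). □

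The next lemma is known (cf. [3]). We include its derivation from [5].

LEMMA 2.2. *Under Assumption 3 or 4, $T(0)$ is asymptotically normal $(0,A^2I)$. For all $C$ and $M$,*
$$\sup_{|t|\le C}\big|J(t)-J(0)+t'T(0)-\tfrac12\gamma|t|^2\big|=o_p(1),\tag{2.1}$$
$$\sup\{|y-T(0)+\gamma t|:\ |t|\le C,\ y\in\Pi(t)\}=o_p(1),\tag{2.2}$$
$$\sup\{|t|:\ |y|\le M\text{ for some }y\in\Pi(t)\}=O_p(1).\tag{2.3}$$

PROOF. Under Assumption 4, condition on $Z$. Asymptotic normality follows from Hájek's representation $T(0)=\sum z_i(\varphi(F(e_i))-\bar\varphi)+o_p(1)$; see [2, Section V.1].

For fixed $t\ne0$, apply Theorem 3.1 of [5] to the single regressor $z_i't$, for which concordance is automatic. It gives $t'T(st)=t'T(0)-s\gamma|t|^2+o_p(1)$, uniformly in $0\le s\le1$. Integration over $s$ gives (2.1) at each fixed $t$. Convexity then gives (2.1) and (2.2), by [10, Theorems 10.8 and 24.5] applied along almost surely convergent subsequences.

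Finally, monotonicity of $\partial J$ along rays gives $|y|\ge\gamma C-|T(0)|-o_p(1)$, uniformly for $|t|\ge C$ and $y\in\Pi(t)$. This proves (2.3). □

Thus Jaeckel's estimates equal $T(0)/\gamma+o_p(1)$, however $\Sigma_N$ behaves. The corresponding property of $D_N$ is
$$\sup_{t\in D_N}|t-T(0)/\gamma|=o_p(1).\tag{2.4}$$
This is the standardized form of Lemma 4.5 of [5], from which asymptotic normality is deduced there. By Lemma 2.2, (2.4) is equivalent to $\sup_{D_N}|T|=o_p(1)$.

**3. Fixed designs.** Put $\mu_N=\max_{i,j}x_{ij}^2$ and $d_N=\max_k\{a_N(k+1)-a_N(k)\}$.

THEOREM 3.1. *Under Assumptions 1–3, (2.4) holds if $d_N^2\mu_N/\lambda_N\to0$.*

PROOF. Some tile contains $0$. An exchange of neighboring ranks changes $X'u$ by at most $2Kd_N\mu_N^{1/2}$ in the norm $|\cdot|_1$. By Lemma 2.1, $\min|S_N|_1\le2K^3d_N\mu_N^{1/2}$. Now use $|T|\le\lambda_N^{-1/2}|S_N|_1$. □

THEOREM 3.2. *Let $K=2$, and let $N$ run through large even integers. Suppose that Assumptions 1 and 2 hold, with the approximate scores generated by $\varphi(u)=u$ or by $\varphi(u)=1\{u>\frac12\}$. Let $0<\lambda_N\to0$, and let $n=n_N\le N/2$ be odd with $n\to\infty$.*

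*There is a design satisfying Assumption 3 above and Assumptions 3a–3c of [5], with least eigenvalue $\lambda_N$ and $\mu_N\asymp1/n$, for which the following hold. Here $t_2=(2\lambda_N-\lambda_N^2)^{1/2}(\Delta_2-\Delta_2^0)$ is the second coordinate of $t$, and $\tau_N\asymp d_N(\mu_N/\lambda_N)^{1/2}$ is defined in (3.1).*

(i) *If $\tau_N\to\tau\in(0,\infty)$, no measurable choice of a point of $D_N$ has a centered normal limit law. In particular, (2.4) fails.*

(ii) *If $\tau_N\to\infty$, then $\inf_{D_N}|t_2|\ge c\min(\tau_N,N^{1/2})$ with probability tending to one.*

PROOF. Divide the observations into samples $I_1,I_2,I_3$ of sizes $n$, $n_2=(N-n-1)/2$ and $n_3=n_2+1$. Take as columns of $Z$ the centered orthonormal vectors
$$z^{(1)}=\frac{1_{I_1}-n/N}{b_1},\qquad z^{(2)}=b_2\Big(\frac{1_{I_3}}{n_3}-\frac{1_{I_2}}{n_2}\Big),$$
where $b_1^2=n(N-n)/N$ and $b_2^2=n_2n_3/(n_2+n_3)$. With $\omega=(2\lambda_N-\lambda_N^2)^{1/2}$, take as columns of $X$
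$$z^{(1)}\qquad\text{and}\qquad(1-\lambda_N)z^{(1)}+\omega z^{(2)}.$$
Their correlation is $1-\lambda_N$. Both $\mu_N$ and the largest leverage are of order $1/n$. For large $N$ both columns are non-decreasing in the order $I_2,I_3,I_1$. Hence 3a–3c of [5] hold, with the second component of the decomposition equal to zero.

Put
$$\delta=\frac{d_N}{2b_1},\qquad\tau_N=\frac{(1-\lambda_N)\delta}{\omega}.\tag{3.1}$$
The centered scores are odd multiples of $d_N/2$, and $n$ is odd. Therefore $T_1$ is always an odd multiple of $\delta$. An exchange of neighboring ranks changes $T_1$ by $0$ or $\pm2\delta$, and changes $T_2$ by $O(d_NN^{-1/2})=O(\delta)$.

We next locate a value of $T$. Let $v=Z\theta$, and let $v_0$ be a median of its coordinates. Then $\max_uu'v$ equals $\frac12\sum|v_i-v_0|$ for median scores, and $\{4(N+1)\}^{-1}\sum_{i,l}|v_i-v_l|$ for Wilcoxon scores. In both cases it is at least $\frac18\sum|v_i-v_0|$. Also
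$$|\theta_j|\le\max_i|z_i^{(j)}|\,\sum_i|v_i-v_0| .$$
Comparing support functions, we see that the convex hull of the vectors $Z'u$ contains every $y$ with $\sum_j|y_j|\max_i|z_i^{(j)}|\le\frac18$.

Consequently $(\delta,-\tau')$ lies in a tile, where $\tau'=\min(\tau_N,c_0N^{1/2})$ and $c_0$ is a small constant. This tile has vertices with first coordinate at most $\delta$ and at least $\delta$. Joining them as in Lemma 2.1, we find a point of $\mathcal V$ with $T_1=\delta$ and $T_2=-\tau'+O(\delta)$. There the criterion
$$|S_N|_1=|T_1|+|(1-\lambda_N)T_1+\omega T_2|$$
equals $\delta+\omega(\tau_N-\tau')+O(\omega\delta)$, which is less than $3\delta$ for large $N$. At every minimizer, therefore,
$$|T_1|=\delta,\qquad\big||T_2|-\tau_N\big|\le\tau_N-\tau'+O(\delta).\tag{3.2}$$

In case (i), (3.2) and Lemma 2.2 give $\gamma t_2=T_2(0)\pm\tau+o_p(1)$ on $D_N$. However the sign depends on the data,
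$$\mathbb E\exp(i\pi\gamma t_2/\tau)\to-\exp\{-\pi^2A^2/(2\tau^2)\}<0 .$$
This excludes a centered normal limit.

For (ii), let $\hat F_2,\hat F_3$ be the empirical distribution functions of the errors in $I_2,I_3$. The score is a monotone function of the residual, with range of length at most one. Hence, uniformly in $t$,
$$|T_2(t)|\le b_2\sup_y|\hat F_2(y)-\hat F_3(y+t_2/b_2)|\le O_p(1)+|t_2|\sup f .$$
By (3.2), $|T_2|\ge\tau'-o(1)$ on $D_N$, and (ii) follows. □

COROLLARY 3.1. *Consider median scores in Theorem 3.2.*

(a) *For every sequence $0<\lambda_N\to0$, the design can be chosen so that $\inf_{D_N}|t|\to\infty$ in probability.*

(b) *Let $\lambda_N=N^{-2/3}$ and $n\sim\log N$, and let the errors have finite variance. The least squares and Jaeckel estimates of $\beta$ have error $O_p(N^{-1/6})$. With probability tending to one, every minimizer of $|S_N|_1$ estimates $\beta$ with error at least $cN^{1/6}(\log N)^{-1/2}$.*

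PROOF. For (a), choose $n$ with $n\lambda_N\to0$. For (b), the first two estimates have $t=O_p(1)$, and $|\beta-\beta^0|\le(N\lambda_N)^{-1/2}|t|$. For the third, use $\beta_2-\beta_2^0=t_2/(\omega N^{1/2})$ and $\tau_N\asymp N^{1/3}(\log N)^{-1/2}$. □

**4. Normal designs.** Parity plays no part when the regressors are normal. The threshold is then governed by the effective number $\nu_N$ of distinct scores.

ASSUMPTION 5. There are numbers $\nu_N\ge1$ with the following properties.

(a) The number of $k$ with $a_N(k+1)>a_N(k)$ is $O(\nu_N)$.

(b) The function $\varphi$ can be approximated arbitrarily well in $L_2$ by functions $\varphi^\circ$ such that $\varphi^\circ$ and $\varphi-\varphi^\circ$ are non-decreasing, and the largest gap between consecutive scores generated by $\varphi^\circ$ is $O(1/\nu_N)$.

REMARK 1. If $\varphi$ is absolutely continuous on compact subintervals of $(0,1)$, Assumption 5 holds with $\nu_N=N$ for both kinds of scores. Take $\varphi^\circ(u)=\varphi(\frac12)+\int_{1/2}^u\min(\varphi',M)$. Its gaps are at most $M/(N+1)$, and it tends to $\varphi$ in $L_2$ as $M\to\infty$ by dominated convergence. This covers Wilcoxon and normal scores. For approximate scores generated by a function with finitely many steps, take $\nu_N=1$ and $\varphi^\circ=\varphi$.

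Put
$$m=m_N=N^{1/2}\nu_N,\qquad r_N=\frac{(\det\Sigma_N)^{1/(2K)}}{m},\qquad\rho_N=\frac{r_N}{\lambda_N^{1/2}} .$$
Random variables $\xi_N$ are said to be of *exact order* $b_N$ if both $\xi_N/b_N$ and $b_N/\xi_N$ are $O_p(1)$.

THEOREM 4.1. *Let Assumptions 1, 2, 4 and 5 hold.*

(i) *If $\rho_N$ is bounded, then $\min|S_N|_1$ is of exact order $r_N$, and both $\inf_{D_N}|T|$ and $\sup_{D_N}|T|$ are of exact order $\rho_N$.*

(ii) *If $\rho_N\to\infty$, then $\inf_{D_N}|t|\to\infty$ in probability.*

(iii) *The representation (2.4) holds if and only if $\rho_N\to0$.*

The proof takes six lemmas. They show that the chance that $\mathcal V$ meets a bounded box centered at the origin is governed by $m^K$ times its volume, however thin the box may be.

Call a block *active* if the scores of the ranks it occupies are not all equal. Let $\Gamma$ be a closed cube of side $2C$. A point $t$ is a *node* of $\Gamma$ if, for some $0\le j\le K$, it lies in a $j$-dimensional face of $\Gamma$, $\chi(t)=j$, and all its blocks are active. Put $W(t)=\prod(1+N^{1/2}|z_i|)$, the product being over the members of the blocks.

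LEMMA 4.1. *With $c$ depending on $C$ but not on the center of $\Gamma$,*
$$\mathbb E\sum_{\text{nodes }t}W(t)^{K+1}\le cm^K .$$
*The expected number of distinct sets $U(t)$, $t\in\Gamma$, is also at most $cm^K$. Each of them has at most $(K+1)!$ members.*

PROOF. The corners contribute a constant. Fix a face $\mathcal F$ of dimension $j\ge1$, and suppose that there are $k$ blocks, with levels $\alpha_1<\dots<\alpha_k$. They contain $j+k$ observations, so they can be chosen in at most $cN^{j+k}$ ways. Let $n_0,\dots,n_k$ be the numbers of other residuals below, between and above the levels, and let $n=N-j-k$ be their sum. Since the blocks are active, Assumption 5(a) leaves at most $c\nu_N^k\le c\nu_N^j$ choices for these numbers.

Given the regressors of the tied observations, change variables from their errors to $(t,\alpha_1,\dots,\alpha_k)$, where $t\in\mathcal F$ and $e_i=\alpha_l+z_i't$ in block $l$. By the proof of Lemma 2.1, only nonsingular changes need be considered. By Hadamard's inequality, the Jacobian is at most $N^{-j/2}W$.

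The remaining residuals are independent, with density $h_t(\alpha)=\mathbb Ef(\alpha+z_1't)$ and distribution function $H_t$. Since $f$ is bounded, Schwarz's inequality gives
$$\mathbb E\big[(1+N^{1/2}|z_1|)^{K+2}f(\alpha+z_1't)\big]\le c\,h_t(\alpha)^{1/2}.$$
Block $l$ has at least two members, so it contributes at most $ch_t(\alpha_l)$. Substitute $v_l=H_t(\alpha_l)$, and put $v_0=0$, $v_{k+1}=1$. One choice of the blocks and of $n_0,\dots,n_k$ then contributes at most
$$cN^{-j/2}\int_{\mathcal F}dt\int_{v_1<\dots<v_k}n!\prod_{l=0}^k\frac{(v_{l+1}-v_l)^{n_l}}{n_l!}\,dv=cN^{-j/2}(2C)^j\frac{n!}{(n+k)!}.$$
The total is at most $cN^{j+k}\nu_N^jN^{-j/2}N^{-k}=cm^j$. This proves the first assertion.

For $t_0\in\Gamma$, the set $\{t\in\Gamma:U(t)\supset U(t_0)\}$ is a polytope. It is defined in $\Gamma$ by the inequalities $e_i(t)\le e_l(t)$, for the pairs with $u_i<u_l$ for some $u\in U(t_0)$. Take an extreme point $t$, lying in the relative interior of a $j$-dimensional face of $\Gamma$. At least $j$ linearly independent inequalities are equalities at $t$, and each joins two members of an active block. By Lemma 2.1(a), $t$ is a node.

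Thus every $U(t_0)$ is a subset of $U(t)$ for some node $t$. The latter set has at most $(K+1)!$ members, because $\chi\le K$. □

Let $\Lambda(\Gamma,L)$ be the total volume of the tiles $\Pi(t)$, $t\in\Gamma$, whose diameter exceeds $L/m$.

LEMMA 4.2. *For all $C$ and $\varepsilon>0$ there is an $L$ such that, for every bounded sequence of cubes $\Gamma$ of side $2C$,*
$$\limsup P\{\Lambda(\Gamma,L)>\varepsilon\}\le\varepsilon .$$

PROOF. There are finitely many distinct tiles. If $y$ is interior to $\Pi(t)$, then $t$ is the only minimizer of $s\mapsto J(s)+y's$, so $y$ lies in no other tile.

By (2.2), the union of the tiles over $\Gamma$ lies within $o_p(1)$ of $T(0)-\gamma\Gamma$. Conversely, fix $\eta>0$. By (2.1), with probability tending to one the function $J(t)+(T(0)-\gamma t_0)'t$ has a minimizer in $\Gamma$ for all $t_0\in\Gamma$ at distance at least $\eta$ from the boundary. Hence
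$$\sum_{t\in\Gamma}\operatorname{vol}\Pi(t)=(2C\gamma)^K+o_p(1).\tag{4.1}$$

Take $\varphi^\circ$ from Assumption 5(b), with tiles $\Pi^\circ(t)$ and constant $\gamma^\circ$. When $\varphi^\circ$ is close to $\varphi$, the number $\gamma^\circ$ is close to $\gamma$, and (4.1) holds for $\Pi^\circ$ with $\gamma^\circ$. Since $\varphi-\varphi^\circ$ is non-decreasing, $J-J^\circ$ is convex. Therefore $\Pi(t)$ contains a translate of $\Pi^\circ(t)$. It follows that the tiles with $\operatorname{vol}\Pi>2\operatorname{vol}\Pi^\circ$ have total volume at most
$$2(2C)^K\{\gamma^K-(\gamma^\circ)^K\}+o_p(1).$$
Choose $\varphi^\circ$ so that the first term is less than $\varepsilon/3$.

Now suppose $0<\operatorname{vol}\Pi(t)\le2\operatorname{vol}\Pi^\circ(t)$. The tile has dimension $K$, so the active blocks alone contribute $K$ to $\chi(t)$, and $t$ is a node. Let $a$ be the $(K-1)$-volume of the projection of $\Pi(t)$ along one of its diameters. Steiner symmetrization gives $\operatorname{vol}\Pi\ge a\operatorname{diam}\Pi/K$, while $\operatorname{vol}\Pi^\circ\le a\operatorname{diam}\Pi^\circ$. By Lemma 2.1(c), therefore,
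$$\operatorname{diam}\Pi(t)\le2K\operatorname{diam}\Pi^\circ(t)\le cW(t)/m .$$
If this diameter exceeds $L/m$, the volume is at most $(m/L)(cW(t)/m)^{K+1}$. By Lemma 4.1, the expected total volume of such tiles is at most $c/L$. Markov's inequality completes the proof. □

We next isolate a random translation of $\mathcal V$. Put $s=|e-\bar e\mathbf 1|$, $\hat e=(e-\bar e\mathbf 1)/s$ and $G=N^{1/2}Z'\hat e$. Define
$$Z_\perp=Z-N^{-1/2}\hat eG',\qquad Z(g)=Z_\perp+N^{-1/2}\hat eg'\quad(g\in\mathbb R^K).$$
The vector $G$ is standard normal and independent of $(e,Z_\perp)$. Let $G^*$ be a further independent standard normal vector, and put $Z^*=Z(G^*)$. Then $(e,Z^*)$ has the law of $(e,Z)$ and is independent of $G$. A star marks objects formed from $Z^*$, and $U_g$ refers to the design $Z(g)$.

With $w(u)=e'u/(N^{1/2}s)$, we have
$$Z(g)'u=Z_\perp'u+w(u)g,\tag{4.2}$$
$$U_g(t)=U_{\tilde g}(t/\kappa)\quad\text{whenever}\quad\kappa=1-\frac{(g-\tilde g)'t}{N^{1/2}s}>0 .\tag{4.3}$$
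The second identity holds because $e-Z(g)t$ and $\kappa e-Z(\tilde g)t$ differ by a multiple of $\mathbf 1$.

For $u\in\operatorname{conv}U^*(t)$,
$$w(u)=\ell_t(Z^{*\prime}u),\qquad\ell_t(y)=\frac{J^*(t)+t'y}{N^{1/2}s}.\tag{4.4}$$
The step function of the scores converges in $L_2$ to $\varphi-\bar\varphi$ [2, Section V.1]. The empirical quantile function of the errors converges in $L_2$ to $F^{-1}$. Hence $J^*(0)/N\to\int(\varphi-\bar\varphi)F^{-1}>0$, while $s^2/N\to\operatorname{Var}e_1$. By (4.4) and Lemma 2.2, there is a constant $w_0>0$ such that, for every $C$,
$$w(u)=w_0+o_p(1)\quad\text{uniformly for }u\in\operatorname{conv}U^*(t),\ |t|\le C .\tag{4.5}$$

LEMMA 4.3. *For every $C$ there is a $c$ such that, for any nonrandom Borel sets $E_N$,*
$$P\{T(t)\in E_N\text{ for some }|t|\le C\}\le cm^K\operatorname{vol}E_N+o(1).$$

PROOF. By (4.3) and (4.5), with probability tending to one every score vector in question belongs to $\bigcup_{|t|\le2C}U^*(t)$ and has $w(u)\ge w_0/2$. Given $(e,Z^*)$, the collection of such vectors is fixed. By (4.2), each of them has $Z'u\in E_N$ with conditional probability at most $(2/w_0)^K\operatorname{vol}E_N$. Sum over the collection and apply Lemma 4.1. □

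For the opposite bound we use the finite set
$$Q=\{Z_\perp'u/w(u):\ u\in U^*(t),\ |t|\le N^{1/2},\ w_0/2\le w(u)\le2w_0\}.$$
It is determined by $(e,Z^*)$, and hence is independent of $G$.

LEMMA 4.4. *For every $\varepsilon>0$ there is an $L$ such that, for every $R$,*
$$\limsup_N\ \sup_{|x|\le R}P\{\operatorname{dist}(x-G,Q)>L/m\}\le\varepsilon .$$

PROOF. Let $x=x_N$ be bounded. The laws of $(e,Z(G-x))$ are contiguous to those of $(e,Z)$, since only a $K$-dimensional normal vector has been shifted. So a Jaeckel estimate for the design $Z(G-x)$ is $O_p(1)$.

By (4.3), with probability tending to one there are $t^*=O_p(1)$ and $\bar u\in\operatorname{conv}U^*(t^*)$ such that $Z(G-x)'\bar u=0$. By (4.2), this means that
$$Z^{*\prime}\bar u/w(\bar u)=x+G^*-G .\tag{4.6}$$
Then (2.2) and (4.5) give
$$\gamma t^*=-w_0x+T^*(0)-w_0(G^*-G)+o_p(1).$$
Hence, except with probability $\varepsilon/2+o(1)$, $t^*$ lies in a cube $\Gamma$ centered at $-w_0x/\gamma$. The side of this cube depends on $\varepsilon$ but not on $R$.

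Consider the maps $\Phi_t(y)=y/\ell_t(y)$ on $\Pi^*(t)$, $t\in\Gamma$. Uniformly, $y=O_p(1)$, $\ell_t=w_0+o_p(1)$ and $\nabla\ell_t=O_p(1/N)$. Thus all these maps have Lipschitz constant at most $2/w_0$, on an event determined by $(e,Z^*)$ whose probability tends to one.

By (4.4), the image $\Phi_t(\Pi^*(t))$ depends on $t$ only through $U^*(t)$, so there are finitely many images. Those of the tiles of diameter greater than $L'/m$ have total volume at most $(2/w_0)^K\Lambda^*(\Gamma,L')$. Given $(e,Z^*)$, the vector $x+G^*-G$ has density at most one. By Lemma 4.2 we can choose $L'$, independently of $R$, so that it falls in one of these images with probability at most $\varepsilon/2+o(1)$.

Outside the exceptional events, (4.6) shows that $\operatorname{diam}\Pi^*(t^*)\le L'/m$. Any $u\in U^*(t^*)$ then supplies a point $Z^{*\prime}u/w(u)-G^*$ of $Q$ within $2L'/(w_0m)$ of $x-G$. □

In what follows, a *box* is a rectangular parallelepiped centered at the origin. The matrix $O$ is uniformly distributed on the orthogonal group, independently of everything else.

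LEMMA 4.5. *Let $\delta=\delta_N\to0$. Let the nonrandom set $\tilde Q$ consist of one point within $\delta/4$ of each point of $\delta\mathbb Z^K$. Let $E=E_N$ be boxes in a fixed ball, with $\operatorname{diam}E/\delta\to\infty$. Put $V=\delta^{-K}\operatorname{vol}E$ and $n=\#\{q\in\tilde Q:q+G\in OE\}$. Then, uniformly in $\tilde Q$,*
$$\mathbb En=(1+o(1))V,\qquad\mathbb En(n-1)\le(1+o(1))V^2 .$$

PROOF. Let $p$ be the density of $G$, and put $p^\zeta(x)=\sup_{|y|\le\zeta}p(x+y)$. The integral of $p^\zeta$ is finite and tends to one as $\zeta\to0$. Associate with each $q$ the cube of side $\delta$ centered at its lattice point. All points of this cube are within $b=K^{1/2}\delta$ of $q$. Uniformly in $x$,
$$\delta^K\sum_qp(x-q)\to1,\qquad\delta^K\sum_qp^\zeta(x-q)\le\int p^{\zeta+b}.\tag{4.7}$$
The first relation gives the assertion about $\mathbb En$.

Put $\ell=\max_{x\in E}|x|$ and
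$$\psi_q^\zeta(d)=\mathbb E\int1\{x\in OE,\ x+d\in OE\}\,p^\zeta(x-q)\,dx .$$
Then $\mathbb En(n-1)=\sum_q\sum_{\tilde q\ne q}\psi_q^0(\tilde q-q)$.

Suppose that $0<|\tilde d|\le|d|$, and that the unit vectors of $d$ and $\tilde d$ are within $\eta$ of each other. We claim that
$$\psi_q^0(d)\le\psi_q^{\eta\ell}(\tilde d).\tag{4.8}$$
Choose an orthogonal $O_1$ taking the first unit vector to the second, with operator norm $\|O_1-I\|\le\eta$. If $x$ and $x+d$ lie in $OE$, convexity puts $O_1x$ and $O_1x+\tilde d$ in $O_1OE$. Also $|O_1x-x|\le\eta\ell$, and $O_1O$ has the law of $O$. Changing the variable to $O_1x$ proves (4.8).

If $d=\tilde q-q$ has length at least $d_0$, and $v$ lies in the cube of $\tilde q$, then (4.8) applies with
$$\tilde d=\frac{v-q}{1+b/d_0},\qquad\eta=\min(2,\,2b/d_0).$$
We average over $v$ and then sum over $\tilde q$. Fix $\theta>0$.

For pairs with $|d|\ge\theta\ell$, take $d_0=\theta\ell$ and $\zeta=2b/\theta$. We have
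$$\int\psi_q^\zeta(\tilde d)\,d\tilde d=\operatorname{vol}E\cdot\mathbb E\int_{OE}p^\zeta(x-q)\,dx .$$
By (4.7), these pairs contribute at most
$$\Big(1+\frac b{\theta\ell}\Big)^KV^2\int p^{\zeta+b}=(1+o(1))V^2 .$$

The other pairs have $\delta/2\le|d|<\theta\ell$. For them take $d_0=\delta/2$ and $\zeta=2\ell$. Only vectors with $|\tilde d|\le\theta\ell$ occur. The longest half-side of $E$ is at least $K^{-1/2}\ell$, so a ball of radius $\theta\ell$ contains at most the fraction $K^{1/2}\theta$ of the volume of $E$. These pairs therefore contribute at most
$$(1+2K^{1/2})^KK^{1/2}\,\theta V^2\int p^{2\ell+b}.$$
The last integral is bounded in $N$. Let $N\to\infty$ and then $\theta\to0$. □

LEMMA 4.6. *For every $\varepsilon>0$ there is a $v_\varepsilon$ with the following property. If the nonrandom boxes $E_N$ lie in a fixed ball, $m\operatorname{diam}E_N\to\infty$ and $m^K\operatorname{vol}E_N\ge v_\varepsilon$, then*
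$$\liminf P\{\mathcal V\cap E_N\ne\varnothing\}\ge1-\varepsilon .$$
*The number $v_\varepsilon$ does not depend on the ball.*

PROOF. Take $L$ from Lemma 4.4 for a small $\varepsilon'$, and put $\delta=8L/m$. For each point of $\delta\mathbb Z^K$, choose a point of $Q$ within $\delta/4$ of it if one exists. Otherwise choose the lattice point itself and call it *added*.

Conditionally on $(e,Z^*)$, apply Lemma 4.5 to the resulting set and to $E=E_N/(2w_0)$. For $V\ge1$, Chebyshev's inequality gives
$$P\{n\le V/2\}\le4/V+o(1).$$

Let $n'$ be the contribution of the added points to $n$. The balls of radius $\delta/8$ about the added points are disjoint, and they lie at distance greater than $L/m$ from $Q$. Hence, with $c_K$ depending only on $K$ and uniformly in $x$,
$$\delta^K\sum_{q\text{ added}}p(x-q)\le c_KP\{\operatorname{dist}(x-G,Q)>L/m\mid e,Z^*\}+o(1).$$
Integrate over $x\in OE$ and use Lemma 4.4. This gives $\mathbb En'\le(c_K\varepsilon'+o(1))V$. Therefore
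$$P\{n>n'\}\ge1-4/V-2c_K\varepsilon'-o(1).$$
Since $V=(16Lw_0)^{-K}m^K\operatorname{vol}E_N$, we can choose $\varepsilon'$ and then $v_\varepsilon$ so that the right side is at least $1-\varepsilon-o(1)$.

If $n>n'$, one of the vectors $u$ defining $Q$ has $Z'u/w(u)\in OE$, and so $Z'u\in OE_N$. By (4.3) and Lemma 2.1(b), with probability tending to one all the vectors $u$ defining $Q$ have $Z'u\in\mathcal V$. Finally, the law of $\mathcal V$ is invariant under orthogonal maps, and $O$ is independent of $\mathcal V$. Hence $\mathcal V$ meets $OE_N$ and $E_N$ with the same probability. □

PROOF OF THEOREM 4.1. Choose $B$ so that $BB'$ is diagonal, with entries $\lambda_N=\lambda_{(1)}\le\dots\le\lambda_{(K)}$. Put
$$\|y\|=\max_j\lambda_{(j)}^{1/2}|y_j|,\qquad E(r)=\{y:\|y\|\le r\},\qquad H(M)=[-M,M]^K .$$
Then $\|y\|\le|B'y|_1\le K\|y\|$, so that
$$\|T(t)\|\le K\min_{y\in\mathcal V}\|y\|\qquad(t\in D_N).\tag{4.9}$$
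Also $m^K\operatorname{vol}E(\theta r_N)=(2\theta)^K$. The longest half-side of $E(r_N)$ is $\rho_N$, and its shortest is at most $1/m$.

(i) Let $\rho_N\le\bar\rho$, where $\bar\rho\ge1$. For any $\theta_N\to\infty$ with $1\le\theta_N\le m$,
$$m^K\operatorname{vol}\{E(\theta_Nr_N)\cap H(1)\}\ge\theta_N\bar\rho^{-K}\to\infty .$$
By Lemma 4.6, $\mathcal V$ meets this box with probability tending to one. As $\theta_N$ is arbitrary, $\min_{\mathcal V}\|y\|=O_p(r_N)$. By (4.9), $\sup_{D_N}|T|=O_p(\rho_N)$. By (2.3), $\sup_{D_N}|t|=O_p(1)$.

Given $\varepsilon$, choose $C$ and $\theta$ so that, with probability at least $1-\varepsilon$ for large $N$, every $t\in D_N$ has $|t|\le C$ and $T(t)\in E(\theta r_N)$. Apply Lemma 4.3 to the sets
$$E(\eta r_N)\qquad\text{and}\qquad E(\theta r_N)\cap\{|y_1|\le\eta\rho_N\}.$$
Their volumes, multiplied by $m^K$, are at most $(2\eta)^K$ and $2\eta(2\theta)^{K-1}$. Letting $\eta\to0$ gives both lower bounds.

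(ii) Fix $C$ and $\varepsilon$. Choose $M$ so that $T(t)\in H(M)$ for all $|t|\le C$, with probability at least $1-\varepsilon$ for large $N$. Put $\eta=\varepsilon/c$, with $c$ from Lemma 4.3. For large $N$, define $r$ by
$$m^K\operatorname{vol}\{E(Kr)\cap H(M)\}=\eta .$$
With probability at least $1-2\varepsilon-o(1)$, we then have $\|T(t)\|>Kr$ for all $|t|\le C$.

The definition of $r$ implies $(2Kr/r_N)^K\ge\eta$. So the longest half-side of $E(r)$ is at least a constant multiple of $\rho_N$, and tends to infinity. For fixed $R\ge M$ and large $N$, a comparison of sides gives
$$m^K\operatorname{vol}\{E(r)\cap H(R)\}\ge K^{-K}(R/M)\eta .$$
Choose $R$ so that the right side exceeds $v_\varepsilon$. This is possible because $v_\varepsilon$ does not depend on $R$. The box has diameter at least $2R$, so Lemma 4.6 gives $\min_{\mathcal V}\|y\|\le r$ with probability at least $1-\varepsilon-o(1)$. By (4.9), $D_N$ misses the ball $|t|\le C$ with probability at least $1-3\varepsilon-o(1)$.

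(iii) If $\rho_N\to0$, part (i) gives $\sup_{D_N}|T|=o_p(1)$, which is equivalent to (2.4). Otherwise $\rho_N$ tends along a subsequence to a limit in $(0,\infty]$. Along that subsequence, (i) or (ii) contradicts (2.4). □

**5. Efficiency and further remarks.** Following [5], call $D_N$ asymptotically normal if all its points are uniformly within $o_p(1)$ of an asymptotically normal sequence.

COROLLARY 5.1. *Under the assumptions of Theorem 4.1, let $\varphi=\varphi(\cdot,f)$. Then $D_N$ is asymptotically normal $(0,\mathcal I(f)^{-1}I)$ if and only if $\rho_N\to0$.*

PROOF. Sufficiency follows from (2.4), since $\gamma=A^2=\mathcal I(f)$.

Conversely, suppose that $D_N$ has this limit law. Take the center of gravity of $D_N$ when $D_N$ is bounded, and the least squares estimate otherwise. This estimate has the same limit law, and it is equivariant under regression shifts. It is therefore a best regular estimate of $B\beta$ in the model with independent standard normal regressors.

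That model is differentiable in quadratic mean. In such a model a best regular estimate is asymptotically linear with the efficient influence function [11, Lemma 8.14]. By Hájek's representation, our estimate has $t=T(0)/\gamma+o_p(1)$. Since the diameter of $D_N$ is $o_p(1)$, (2.4) holds, and so $\rho_N\to0$. □

REMARK 2. Suppose that $K\ge2$, and that all eigenvalues except $\lambda_N$ stay bounded away from zero and infinity. The threshold of Theorem 4.1 is then $\lambda_N\asymp m_N^{-2K/(K-1)}$. For two regressors this is $N^{-6}$ for Wilcoxon or normal scores, and $N^{-2}$ for approximate median scores.

For fixed designs with $\mu_N\asymp1/N$, Section 3 gives the worst-case thresholds $N^{-3}$ for Wilcoxon scores and $N^{-1}$ for median scores. For normal regressors of unit variance, $\det\Sigma_N\le1$, so the condition $N\lambda_N\to\infty$ for consistency of least squares implies (2.4). Corollary 3.1(b) shows that this implication fails for fixed designs.

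REMARK 3. The proof of Theorem 4.1 uses the criterion only through its comparability with $\|T\|$. The theorem therefore holds for any fixed norm of $S_N$. The matrix $\Sigma_N$ need not have unit diagonal, so it also covers failure caused only by unequal units of measurement. For the criterion $|\Sigma_N^{-1/2}S_N|=|T|$, the theorem applies with $\Sigma_N$ replaced by $I$, and (2.4) always holds.

REMARK 4. The parity argument of Theorem 3.2 requires the ranks to form a permutation. Theorem 4.1 remains true if points with ties are admitted and given averaged scores. The new score vector at $t$ is the mean of $U(t)$, and its image lies in $\Pi(t)$. Lemma 4.1 bounds the number of these vectors, so Lemma 4.3 is unchanged, and enlarging $\mathcal V$ preserves Lemma 4.6.
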